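# Tuning the Scales: The Price of Data-Dependent Margins in Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based methods for imbalanced data give each class its own confidence margin. Their guarantees use a class-sensitive Rademacher complexity $\widehat{\mathfrak R}$ that depends on these margins. We ask how much of the guarantee survives when the margins are chosen from the training sample, and answer the question up to logarithmic factors. For every hypothesis set, tuning adds a term $\widehat{\mathfrak R}^{3/4}\kappa^{1/4}$, where $\kappa=\frac1m\sum_k\sqrt{m_k}$ and $m_k$ is the size of class $k$ in a sample of size $m$. This term is necessary for every label distribution. In particular, the price of tuning $c\le m$ margins is a factor $c^{1/6}$ on the complexity. If the empirical loss is counted twice, the price becomes logarithmic, even with a separate margin for each training example.

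## 1. Introduction

Long-tailed classification problems have many classes of very different sizes, and it is natural to demand a different confidence from each. Cortes, Mao, Mohri and Zhong (2025) developed a theory of this approach. For margins $\boldsymbol\rho=(\rho_1,\dots,\rho_c)$, they bound the zero-one risk by an empirical margin loss plus a Rademacher complexity in which class $k$ has weight $1/\rho_k$. Their IMMAX algorithm is derived from this bound.

Such a bound invites optimization over $\boldsymbol\rho$. With one margin, that choice only rescales the complexity. With one margin per class, it also determines *on which part of the sample the complexity is measured*. A learner can put its weight on classes where it has overfitted and where the hypothesis set happens to look simple. Does the complexity at the selected margins still control generalization?

Earlier work bears on this question in three ways.

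**Class-dependent margins.** Cao et al. (2019) set the margins from the class counts, and Zhu et al. (2026) set them from per-class feature statistics. Cortes et al. (2025) search around a cube-root rule, and Cortes et al. (2026) extend their framework to cost-sensitive learning and deferral.

**Uniform margin bounds.** A single margin can be tuned at a doubly logarithmic cost (Koltchinskii and Panchenko, 2002). For $c$ margins, Cortes et al. (2025, Appendix F.5) state a bound with coefficient $4c\sqrt{2c}$ on the complexity and an additive term of order $c/\sqrt m$, up to iterated logarithms. A union bound over a grid, combined with vector contraction (Maurer, 2016), improves these to a constant and $\sqrt{c/m}$. Both bounds become vacuous as $c$ approaches $m$, however small the complexity is.

**Per-example margins.** For classifiers without training error, Wei and Ma (2020), building on Srebro et al. (2010), bound the risk using moments of the inverse margins. They assume a uniform covering-number bound, so their complexity does not depend on where the small margins occur.

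We know of no earlier lower bound on the price of tuning class margins, and no general upper bound that avoids counting the margin vectors.

**Our contributions.** In Section 3, we prove a margin bound that holds simultaneously for all margin vectors, and a lower bound that matches its tuning term up to logarithms for every label distribution. In Section 4, we allow one margin per example and show that the tuning term disappears when the empirical loss is doubled. In Section 5, we determine the trade-off between the multiplicative and additive costs in bounds of the usual form.

The upper bound uses information-theoretic generalization arguments (Russo and Zou, 2016; Steinke and Zakynthinou, 2020) and their chained form (Asadi et al., 2018). Its main step draws a second hypothesis from a posterior distribution, an idea related to the planting proof of the spread lemma (Mossel et al., 2022). Section 4 uses the theory of partial concept classes (Alon et al., 2021).

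## 2. Preliminaries

**Multi-class classification.** Let $\mathcal D$ be a distribution over $\mathcal X\times[c]$, with $c\ge2$, and let $\mathcal H$ be a set of functions $h\colon\mathcal X\times[c]\to\mathbb R$. A hypothesis predicts a label of highest score. Its zero-one risk is $R(h)$, and its margin is $\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$. The sample $S\sim\mathcal D^m$ has $m_k$ points with label $k$. We make the usual measurability assumptions.

**Class-imbalanced loss and complexity.** Let $\Phi_\rho(u)=\min(1,\max(0,1-u/\rho))$. Following Cortes et al. (2025), for $\boldsymbol\rho\in(0,\infty)^c$ define

$$
\widehat R_S^{\boldsymbol\rho}(h)=\frac1m\sum_{i=1}^m\Phi_{\rho_{y_i}}(\rho_h(x_i,y_i)),\qquad
\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)=\frac1m\,\mathbb E_\epsilon\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{y=1}^c\epsilon_{iy}\frac{h(x_i,y)}{\rho_{y_i}},
$$

where the $\epsilon_{iy}$ are independent uniform signs. For *fixed* $\boldsymbol\rho$, the standard Rademacher bound and vector contraction give, with probability at least $1-\delta$ and for all $h$,

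$$
R(h)\le \widehat R_S^{\boldsymbol\rho}(h)+4\,\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2m}}. \tag{1}
$$

Thus any further dependence on $c$ is due to tuning.

**Effective number of classes.** Define

$$
\kappa_S=\frac1m\sum_{k=1}^c\sqrt{m_k}=\sqrt{\frac{c_S}{m}},\qquad c_S=\Big(\sum_{k=1}^c\sqrt{m_k/m}\Big)^2 .
$$

Here $c_S$ is the exponential of the Rényi entropy of order $1/2$ of the class frequencies, and $1\le c_S\le\min(c,m)$.

Throughout, $\delta\in(0,1)$ and $L=\log(4m/\delta)$. The letter $C$ denotes a universal constant that may change between occurrences.

## 3. Theoretical Analysis of Data-Dependent Margins

### 3.1 Margin-Based Guarantees

Our main result places no restriction on the hypothesis set, the range of the scores, or the range of the margins.

**Theorem 3.1 (Margin bound for tuned class margins).** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\boldsymbol\rho\in(0,\infty)^c$,*

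$$
R(h)\le\widehat R_S^{\boldsymbol\rho}(h)+CL^7\Big[\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)+\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)^{3/4}\,\kappa_S^{1/4}+\frac1{\sqrt m}\Big].
$$

The proof is in Appendices B and C. Since $\kappa_S\le1$, a small complexity implies generalization for any number of classes. For example, a complexity of order $m^{-1/2}$ gives a gap of $\widetilde O(m^{-3/8})$ even when $c$ is of order $m$.

The proof reveals a few of the classes on which the learner puts weight. It then draws a second learner output from the posterior given this information. If the complexity is small, the two outputs must overlap substantially. The posterior mean of the weights therefore accounts for part of the hypothesis. This mean depends only weakly on the sample, and by convexity it also has small complexity. We remove the part accounted for and repeat.

### 3.2 Lower Bound

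The exponent $3/4$ and the quantity $\kappa_S$ are both necessary.

**Theorem 3.2 (Lower bound for tuned class margins).** *Fix $m$ and any distribution of the labels. There is a number $\kappa\ge\mathbb E[\kappa_S]/(C\log 4m)$ with the following property. For every $\varepsilon\in(0,\kappa]$ with $\varepsilon^{3/4}\kappa^{1/4}\ge C/\sqrt m$, there are a distribution $\mathcal D$ with this label marginal and a finite set $\mathcal H$ such that, with probability at least $1/2$, some $h\in\mathcal H$ and $\boldsymbol\rho\in\{1/m,1\}^c$ satisfy*

$$
\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)\le\varepsilon,\qquad R(h)-\widehat R_S^{\boldsymbol\rho}(h)\ge\frac1C\,\varepsilon^{3/4}\kappa^{1/4}.
$$

*For uniform labels and $c\le m$, one can take $\kappa=\sqrt{c/m}$.*

The proof is in Appendix D. Outside the stated range of $\varepsilon$, the term $\varepsilon^{3/4}\kappa^{1/4}$ is $O(\varepsilon+m^{-1/2})$, which is already the order of (1).

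Each hypothesis in the construction is correct on a random fraction $\alpha$ of the classes. The learner selects a lucky hypothesis and puts weight only on its classes. A competitor shares only a fraction $\alpha$ of these, so the complexity understates the selection effect by a factor $\sqrt\alpha$.

## 4. Extension to Per-Example Margins

The definitions of $\widehat R_S^{\boldsymbol\rho}$ and $\widehat{\mathfrak R}_S^{\boldsymbol\rho}$ extend to $\boldsymbol\rho\in(0,\infty)^m$ on replacing $\rho_{y_i}$ by $\rho_i$. Even with this freedom, the effect in Theorem 3.2 requires a substantial empirical loss.

**Theorem 4.1 (Relative bound for per-example margins).** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\boldsymbol\rho\in(0,\infty)^m$,*

$$
R(h)\le2\widehat R_S^{\boldsymbol\rho}(h)+CL^3\Big[\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)+\frac1m\Big].
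$$

The proof is in Appendix C.

**Separable case.** If $h$ has positive margin at every training point, take $\rho_i=\rho_h(x_i,y_i)$. The empirical term vanishes, and the risk is bounded by the Rademacher complexity weighted by the inverse margins of $h$ itself. For binary linear classifiers of norm at most $\Lambda$, this gives

$$
R(h)=\widetilde O\Big(\frac{\Lambda}{m}\Big(\sum_i\|x_i\|^2/\rho_i^2\Big)^{1/2}+\frac1m\Big),
$$

the form discussed by Wei and Ma (2020). Theorem 4.1 extends it to every hypothesis set without a covering-number assumption.

## 5. Formal Analysis of Uniform Margin Bounds

The uniform bounds recalled in the introduction have the form

$$
\forall h,\boldsymbol\rho,\qquad R(h)\le\widehat R_S^{\boldsymbol\rho}(h)+\lambda\,\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)+\frac{\mu}{\sqrt m}. \tag{2}
$$

Up to logarithms, the attainable pairs are exactly those with $\lambda^3\mu\ge\sqrt c$.

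**Corollary 5.1 (The price of $c$ margins).** *Let $c\le m$ and $\lambda,\mu\ge1$.*

1. *If $\lambda^3\mu\ge\sqrt c$, then (2) holds with probability at least $1-\delta$ after multiplying $\lambda$ and $\mu$ by $CL^7$.*
2. *If (2) holds with probability greater than $1/2$ for all $\mathcal D$ and $\mathcal H$, then $\lambda^3\mu\ge\sqrt c/C$.*

*Proof.* For the first claim, apply Theorem 3.1 and

$$
\widehat{\mathfrak R}^{3/4}\kappa_S^{1/4}\le(\lambda\widehat{\mathfrak R})^{3/4}(\mu/\sqrt m)^{1/4}\le\lambda\widehat{\mathfrak R}+\mu/\sqrt m .
$$

For the second, let $C$ be the constant of Theorem 3.2. We may assume $2C\mu\le\sqrt c$. Apply that theorem to uniform labels with $\varepsilon=(2C\mu)^{4/3}c^{-1/6}m^{-1/2}$. The resulting gap is at least $2\mu/\sqrt m$. Hence $\lambda\varepsilon\ge\mu/\sqrt m$, that is, $\lambda^3\mu\ge\sqrt c/(2C)^4$. ∎

The union bound is the endpoint $(\lambda,\mu)=(1,\sqrt c)$ of this curve. The other endpoint, $(c^{1/6},1)$, keeps the additive term of (1) up to logarithms.

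## 6. Discussion

**Long tails.** For class probabilities $p_k$, we have $\mathbb E[\kappa_S]\le m^{-1/2}\sum_k\sqrt{p_k}$. Imbalance therefore lowers the price of tuning. For $p_k\propto k^{-2}$, the right-hand side is $O(m^{-1/2}\log c)$.

**Shared margins.** Cortes et al. (2025) suggest giving rare classes a common margin to reduce the search. The proof of Theorem 3.1 applies unchanged to any fixed partition of the examples into groups that share a margin, with $\kappa_S$ computed from the group sizes. It therefore also quantifies the statistical benefit of this suggestion.

**Scope.** We have not determined the optimal power of $L$, and the improvement over the union bound is in the polynomial order rather than in numerical constants. The lower bound uses specially constructed hypothesis sets, and particular families may pay less. It does not affect guarantees computed on an independent validation sample.

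## 7. Conclusion

Class-sensitive Rademacher complexity controls generalization even when the margins are chosen from the data. The worst-case cost of that choice is $\widehat{\mathfrak R}^{3/4}\kappa^{1/4}$, up to logarithmic factors. For classifiers with zero empirical margin loss, the cost is only logarithmic.

## A. Standard Tools

For $F\subseteq\mathbb R^N$ and $a\in[0,\infty)^N$, let $W_F(a)=\mathbb E_\epsilon\sup_{f\in F}\sum_i\epsilon_ia_if_i$. Products of vectors are coordinatewise. We use the following known facts.

**(T1) Contraction** (Ledoux and Talagrand, 1991). The function $W_F$ is convex, positively homogeneous and nondecreasing in each coordinate. If $\psi_i$ is $b_i$-Lipschitz and $G=\{(\psi_i(f_i))_i:f\in F\}$, then $W_G(a)\le W_F(ab)$.

**(T2) Sudakov minoration** (Ledoux and Talagrand, 1991). For finite $F$, the set $\{af:f\in F\}$ has a Euclidean $\xi$-cover of log-cardinality at most $C\log(2N)\,W_F(a)^2/\xi^2$. The logarithm comes from comparing Gaussian and Rademacher averages.

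**(T3) Change of measure.** Let $Y$ be a maximum of finitely many linear forms in independent uniform signs, with coefficient vectors of squared norm at most $V$. Then $\log\mathbb Ee^{x(Y-\mathbb EY)}\le2x^2V$ for $x\ge0$ (Boucheron et al., 2013, Chapter 6). By the variational formula for relative entropy, any other law $P$ of the signs satisfies

$$
\mathbb E_PY\le\mathbb EY+\sqrt{8V\,\mathrm{KL}(P\,\|\,\mathrm{unif})}.
$$

**(T4) Vector contraction** (Maurer, 2016). If each $\psi_i\colon\mathbb R^c\to\mathbb R$ is $b$-Lipschitz for the Euclidean norm, then for any set of tuples $v=(v_i)_i$,

$$
\mathbb E\sup_v\sum_i\epsilon_i\psi_i(v_i)\le\sqrt2\,b\,\mathbb E\sup_v\sum_{i,y}\epsilon_{iy}v_{iy}.
$$

The margin is a $\sqrt2$-Lipschitz, positively homogeneous function of the scores. So if $F$ is the set of margin vectors on $S$ and $a$ is the vector of inverse confidence margins, then $W_F(a)\le2m\,\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)$.

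**(T5) Disambiguation** (Alon et al., 2021). Let $\mathcal P\subseteq\{0,1,\star\}^N$ have VC dimension at most $d$, where $d\ge1$ and a set is shattered if every binary pattern on it occurs in $\mathcal P$. There is a subset of $\{0,1\}^N$ of size at most $\exp(Cd\log^2N)$ that contains an extension of every member of $\mathcal P$.

## B. A Local-to-Global Inequality

Divide $N=2m$ indices into $m$ pairs. In Appendices B and C.1, $S$ denotes a *half*, meaning a set with one index from each pair. A uniform half corresponds to $m$ independent signs. Fix a partition of $[N]$ into nonempty blocks $J_k$, and let $Q=\sum_k\sqrt{|J_k|}$.

**Proposition B.1.** *Let $G\subseteq[0,1]^N$ be finite and $T>0$. Let $\omega=(S,\varphi,U)$ be a random triple consisting of a half $S$, a vector $\varphi\in G$ and a set $U$ of blocks. Put $A=S\cap\bigcup_{k\in U}J_k$. Suppose that $\mathrm{KL}(\mathrm{law}(S)\,\|\,\mathrm{unif})\le3L$ and that $W_G(1_A)\le T$ almost surely. Then*

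$$
\mathbb E\Big[\sum_{i\in A}\varphi_i^2-\sum_{i\notin S}\varphi_i^2\Big]\le CL^3\Gamma,\qquad\text{where }\ \Gamma=\sqrt L\,\big(T+T^{3/4}Q^{1/4}+\sqrt m\big).
$$

### B.1 Side Information

*Side information* is a finite-valued random variable $Z$ defined jointly with $\omega$. Its cost is $K(Z)=H(Z)+3L$, where $H$ is Shannon entropy. The cost bounds $\mathbb E\,\mathrm{KL}(\mathrm{law}(S\mid Z)\,\|\,\mathrm{unif})$.

Let $\pi_i=\mathbb P(i\in S\mid Z)$. Superadditivity of relative entropy over the pairs and Pinsker's inequality give

$$
\mathbb E\sum_i(\pi_i-\tfrac12)^2\le K(Z). \tag{3}
$$

For a $Z$-measurable vector $q\in[0,1]^N$, define the used, test and total masses

$$
u(q)=\mathbb E\sum_{i\in A}q_i\varphi_i^2,\qquad t(q)=\mathbb E\sum_{i\notin S}q_i\varphi_i^2,\qquad M(q)=\mathbb E\sum_iq_i\varphi_i^2 .
$$

They are linear in $q$, and $u-t\le M-2t$. Our goal is to bound $u(\mathbf 1)-t(\mathbf 1)$.

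**Lemma B.2.** *If $W_G(q)\le T'$ almost surely, then*

$$
M(q)-2t(q)\le4T'+C\sqrt{(M(q)+1)K(Z)}.
$$

*Proof.* Let $V$ be the least element of $\{1,2,4,\dots\}$ that is at least $\sum_iq_i\varphi_i^2$. Then $\mathbb EV\le2M(q)+1$ and $K(Z,V)\le CK(Z)$. For a fixed value of $(Z,V)$, let

$$
Y(S)=\max\Big\{\sum_{i\in S}q_i\psi_i^2-\sum_{i\notin S}q_i\psi_i^2\ :\ \psi\in G,\ \sum_iq_i\psi_i^2\le V\Big\}.
$$

Under the uniform law, $\mathbb EY\le4T'$. To see this, separate the first and second members of the pairs and apply (T1) to the map $x\mapsto x^2$, which is 2-Lipschitz on $[0,1]$. The coefficient vectors of $Y$ have squared norm at most $V$. Apply (T3) to the law of $S$ given $(Z,V)$, then average using Cauchy–Schwarz. ∎

### B.2 One Round of Revealing

The next lemma is the main step. It shows that the posterior mean of $1_A$ captures part of the remaining mass, unless the new information substantially biases $S$.

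**Lemma B.3.** *There is a universal constant $C_0\ge1$ with the following property. Let $o\in[0,1]^N$ be $Z$-measurable, with $r\le u(o)\le2r$ and $r\ge72K(Z)$. Let $0<\beta\le1/6$ and $1/r\le\tau\le1/2$. There is further side information $X$, with $H(X)\le C_0L\tau r$, such that*

$$
\frac{\beta r}{10}-\frac{36\beta^2\Delta}{\tau}\le C_0\Big(M(ob)+\frac{\Gamma}{\sqrt\tau}\Big),
$$

*where $b_i=\mathbb P(i\in A\mid Z,X)$, $\tilde\pi_i=\mathbb P(i\in S\mid Z,X)$ and $\Delta=\mathbb E\sum_i(\tilde\pi_i-\pi_i)^2$.*

*Proof.* **Step 1: the revealed blocks.** Define $v_k\ge0$ by

$$
v_k^2=\sum_{i\in A\cap J_k,\ \pi_i\ge1/3}o_i\varphi_i^2 .
$$

If $v_k\ge1/N$, let $\theta_k$ be the largest number $2^j\le v_k$ with $j\in\mathbb Z$. Otherwise let $\theta_k=0$. By (3), the expected number of indices with $\pi_i<1/3$ is at most $36K(Z)\le r/2$. The blocks with $v_k<1/N$ have $\sum v_k^2\le1$. Since $r\ge10$,

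$$
r/10\le\mathbb E\sum_k\theta_k^2\le2r .
$$

Let $p(\theta)=\min(1/2,\tau\theta^2)$. Given $(Z,\omega)$, and independently for each $k$, set $X_k=\theta_k$ with probability $p(\theta_k)$ and $X_k=0$ otherwise. The expected number of nonzero entries is at most $2\tau r$. Each is specified by one of at most $N$ blocks and one of $O(L)$ values. Hence $H(X)\le CL\tau r$.

**Step 2: a second draw.** Let $\omega'=(S',\varphi',U')$ be a conditionally independent copy of $\omega$ given $(Z,X)$. Primes denote quantities computed from $(Z,\omega')$. If $X_k\ne0$, then $\theta_k'=\theta_k$ and $k\in U$.

Define $s_k\ge0$ by $s_k^2=\sum_{i\in A\cap J_k}o_i\varphi_i'^2$. Conditional independence gives $\mathbb E\|s\|^2=M(ob)$. Put

$$
Y_k=1_{X_k\ne0}\max(2X_k^2,1/\tau),\qquad \Xi=\mathbb E\sum_{k:X_k\ne0}Y_k\min(1,s_k^2/\theta_k^2).
$$

Note that $\mathbb E[Y_k\mid Z,\omega]=\theta_k^2$. We bound $\Xi$ from both sides.

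**Step 3: lower bound.** If $X_k\neq0$, let $\nu_k$ be the probability measure that gives mass $o_i\varphi_i'^2/v_k'^2$ to each $i\in A'\cap J_k$ with $\pi_i\ge1/3$. Since $A\cap J_k=S\cap J_k$ and $v_k'\ge\theta_k$, we have $\min(1,s_k^2/\theta_k^2)\ge\nu_k(S)$.

Let $B=\{i:\pi_i\ge1/3,\ \tilde\pi_i<\beta\}$. Then $\mathbb E|B|\le36\Delta$, and

$$
\mathbb E[\nu_k(S)\mid Z,X,\omega']=\sum_i\nu_k(i)\tilde\pi_i\ge\beta\,(1-\nu_k(B)).
$$

Also $\nu_k(i)\le\min(1,\theta_k^{-2})$, so $Y_k\nu_k(i)\le1/\tau$. Therefore

$$
\mathbb E\sum_{k:X_k\ne0}Y_k\nu_k(B)\le\frac{\mathbb E|S'\cap B|}\tau\le\frac{\beta\,\mathbb E|B|}{\tau}.
$$

It follows that

$$
\Xi\ge\frac{\beta r}{10}-\frac{36\beta^2\Delta}\tau. \tag{4}
$$

**Step 4: approximation from a short list.** Put $\gamma=T\sqrt L$ and fix $\xi>0$. Given $(Z,\omega)$, apply (T2) to $G$ with weights $\sqrt o\,1_A$, and take the Euclidean norm on each block. This gives a list $\mathcal C(Z,\omega)$ of log-cardinality at most $C\gamma^2/\xi^2$ that contains a vector $\hat s$ with $\|s-\hat s\|\le\xi$. Choose $\hat s$ as a function of $(Z,\omega,\omega')$, and let $\eta=s-\hat s$. Since $Y_k\le2\theta_k^2+1/\tau$,

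$$
\Xi\le2M(ob)+\frac2\tau(\Xi_1+\Xi_2), \tag{5}
$$

where

$$
\Xi_1=\mathbb E\sum_{k:X_k\ne0}\min(1,\hat s_k^2/\theta_k^2),\qquad \Xi_2=\mathbb E\sum_{k:X_k\ne0}\min(1,\eta_k^2/\theta_k^2).
$$

For each fixed $z\in\mathcal C(Z,\omega)$, the independence of the $X_k$ and the inequality $e^y\le1+2y$ on $[0,1]$ give

$$
\mathbb E\Big[\exp\Big(\sum_{k:X_k\ne0}\min(1,z_k^2/\theta_k^2)-2\tau\|z\|^2\Big)\,\Big|\,Z,\omega\Big]\le1 .
$$

Summing over the list and using Jensen's inequality yields

$$
\Xi_1\le2\tau\,\mathbb E\|\hat s\|^2+\frac{C\gamma^2}{\xi^2}\le4\tau M(ob)+4\tau\xi^2+\frac{C\gamma^2}{\xi^2}. \tag{6}
$$

**Step 5: the approximation error on revealed blocks.** Fix $\vartheta>0$. Blocks with $\theta_k>\vartheta$ contribute at most $\xi^2/\vartheta^2$ to $\Xi_2$.

For the others, fix $k$ and condition on $\mathcal G=(Z,(X_j)_{j\ne k})$. Let $P$ be the conditional law of $\omega$, and put $E_k=\mathbb E[\eta_k^2\mid\mathcal G]$. The conditional probability of an outcome $(\omega,\omega',X_k=0)$ is

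$$
\frac{P(\omega)P(\omega')\,(1-p(\theta_k))(1-p(\theta_k'))}{\mathbb P(X_k=0\mid\mathcal G)}\ge\frac14P(\omega)P(\omega').
$$

Because $\eta_k$ depends only on $(Z,\omega,\omega')$, this gives $\mathbb E_{P\otimes P}\,\eta_k^2\le4E_k$.

Now fix $\theta>0$ with $w=P(\theta_k=\theta)>0$. The event $X_k=\theta$ has conditional probability $p(\theta)w$. An outcome $(\omega,\omega',X_k=\theta)$ has conditional probability at most $p(\theta)P(\omega)P(\omega')/w$. Bounding a minimum by the geometric mean,

$$
\mathbb E\big[1_{X_k=\theta}\min(1,\eta_k^2/\theta^2)\mid\mathcal G\big]\le p(\theta)\min\Big(w,\frac{4E_k}{w\theta^2}\Big)\le2\tau\theta\sqrt{E_k}.
$$

Sum over the powers of two $\theta\le\min(\vartheta,\sqrt{|J_k|})$, take expectations, and sum over $k$. By Jensen's inequality, Cauchy–Schwarz and $\min(\vartheta^2,|J_k|)\le\vartheta\sqrt{|J_k|}$,

$$
\Xi_2\le\frac{\xi^2}{\vartheta^2}+4\tau\sum_k\min(\vartheta,\sqrt{|J_k|})\sqrt{\mathbb E\eta_k^2}\le\frac{\xi^2}{\vartheta^2}+4\tau\xi\sqrt{\vartheta Q}. \tag{7}
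$$

**Step 6: choice of parameters.** Take $\xi^2=\gamma\vartheta$. Then (5)–(7) give

$$
\Xi\le C\Big[M(ob)+\vartheta\big(\gamma+\sqrt{\gamma Q}\big)+\frac{\gamma}{\tau\vartheta}\Big].
$$

For the best $\vartheta$, the last two terms sum to $2\sqrt{(\gamma^2+\gamma^{3/2}Q^{1/2})/\tau}\le2\Gamma/\sqrt\tau$. Together with (4), this proves the lemma. ∎

### B.3 Proof of Proposition B.1

Set $\beta=1/(2880C_0L)$ and $n=\lceil640C_0/\beta\rceil$. For $0<r\le m$, define

$$
\tau_r=\Big(\frac{40C_0\Gamma}{\beta r}\Big)^2,\qquad K_r=2nC_0L\tau_rr\le\frac{CL^4\Gamma^2}{r}.
$$

Then $K_{r/2}=2K_r$, and $\tau_rr\ge1$ because $\Gamma^2\ge m$. Let $r_*=C_1L^2\Gamma$. If the universal constant $C_1$ is large enough, then $\tau_r$, $K_r/r$ and $nT/r$ are as small as needed below for all $r\ge r_*$.

We proceed in stages $r=m,m/2,m/4,\dots$, as long as $r\ge r_*$. Each stage starts with side information $Z$ and a $Z$-measurable vector $o\in[0,1]^N$ satisfying

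$$
u(o)\le2r,\qquad K(Z)\le K_r/2. \tag{8}
$$

Initially $Z$ is constant and $o=\mathbf 1$.

**Rounds within a stage.** A round applies Lemma B.3 with $\tau=\tau_r$, then replaces $Z$ by $(Z,X)$ and $o$ by $o(1-b)$. Perform rounds until $u(o)<r$ or $n$ rounds have been completed. The cost stays at most $K_r$, so the hypotheses of the lemma hold in every round.

Let $q=o^{\rm start}-o^{\rm end}$, which is the sum of the vectors $ob$ over the rounds. Each $b$ is a conditional expectation of $1_A$, so $W_G(b)\le T$ by convexity. Hence $W_G(q)\le nT$ by (T1). Lemma B.2 gives

$$
M(q)-2t(q)\le4nT+C\sqrt{(M(q)+1)K_r}. \tag{9}
$$

We claim that $M(q)\ge8r$ if all $n$ rounds are performed. The successive vectors $\pi$ form a martingale, so by (3) the values of $\Delta$ sum to at most $K_r$. Thus $\Delta>\tau_rr/(720\beta)$ in at most $1440nC_0L\beta=n/2$ rounds. In every other round, Lemma B.3 gives

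$$
M(ob)\ge\frac{\beta r}{20C_0}-\frac{\Gamma}{\sqrt{\tau_r}}=\frac{\beta r}{40C_0}.
$$

Summing over these rounds proves the claim.

**Outcome of a stage.** There are two cases.

- Suppose $M(q)\ge8r$. The right-hand side of (9) is then at most $M(q)/2$. Hence $t(o^{\rm start})\ge t(q)\ge2r\ge u(o^{\rm start})$. The remaining contribution $(u-t)(o^{\rm start})$ is nonpositive, and we stop.
- Suppose $M(q)<8r$. By the claim, fewer than $n$ rounds were performed, so $u(o^{\rm end})<r$ and (8) holds for the next stage. By (9), the part removed contributes $(u-t)(q)\le4nT+C\sqrt{rK_r}\le CL^2\Gamma$.

There are $O(L)$ stages. If we reach $r<r_*$, the remainder contributes at most $u(o)\le2r_*$. Adding the contributions gives $u(\mathbf 1)-t(\mathbf 1)\le CL^3\Gamma$. ∎

## C. Upper Bounds: Proofs

### C.1 Bounds on a Double Sample

Let $F\subseteq\mathbb R^N$, and let $S$ be a uniform half. For $f\in F$ and $a\ge0$ supported on $S$, define

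$$
\ell(f,a)=|\{i\in S:a_if_i<1\}|,\qquad\ell'(f)=|\{i\notin S:f_i\le0\}| .
$$

**Proposition C.1.** *Fix $1\le T\le2m$. Each of the following holds with probability at least $1-e^{-2L}$, for all such $(f,a)$ with $W_F(a)\le T$.*

1. *If $a$ is constant on each $S\cap J_k$, then $\ell'(f)\le\ell(f,a)+CL^{11/2}(T+T^{3/4}Q^{1/4}+\sqrt m)$.*
2. *For arbitrary $a$, $\ell'(f)\le2\ell(f,a)+CL^2T$.*

*Proof of part 1.* Suppose the statement fails with probability greater than $e^{-2L}$. Choose a violating pair $(f,a)$ for each bad half, and let $F_0$ be the finite set of chosen vectors $f$. Write $a^{(k)}$ for the value of $a$ on $S\cap J_k$, or $0$ if that set is empty. Call $i\in S$ *credited* if $a_if_i\ge1$. Then

$$
\ell'(f)-\ell(f,a)=|\{i\text{ credited}\}|-|\{i\notin S:f_i>0\}|. \tag{10}
$$

**Few scales matter.** Let $I=\{i:\min_{f\in F_0}f_i\le0\}$ and $w_i=\max_{f\in F_0}f_i$. Keeping only coordinate $i$ in $W_F(a)$ shows that $a_iw_i\le2T$ for $i\in I$.

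In each set $J_k\cap I$, mark the $\lceil5L\rceil$ indices with the largest $w_i$, or all indices if there are fewer. Except with probability $N2^{-5L}\le e^{-2L}/2$, each nonempty set $S\cap J_k\cap I$ contains a marked index. Condition on this event and on $S$ being bad. The resulting law of $S$ has relative entropy at most $3L$ from uniform.

Let $i\in J_k\cap I$ be credited, and let $w=\max_{j\in S\cap J_k\cap I}w_j$. This maximum is attained at a marked index, and

$$
0<\frac{w}{2T}\le\frac1{a^{(k)}}\le f_i\le w .
$$

For $l\in\mathbb Z$, define $\psi_l(x)=\cos\big(\frac\pi2(\log_2x-l)\big)$ on $[2^{l-1},2^{l+1}]$, and $\psi_l(x)=0$ elsewhere. The function $\psi_l$ is $5\cdot2^{-l}$-Lipschitz, and $\sum_l\psi_l(x)^2=1_{x>0}$. For the credited index above, $\psi_l(f_i)>0$ implies

$$
\frac w{4T}<2^l<2w\qquad\text{and}\qquad a^{(k)}2^l\ge\frac12. \tag{11}
$$

Each block has $O(L)$ possible values of $w$, and each value allows $O(L)$ integers $l$. We can therefore fix $n_0=O(L^2)$ and, for each $k$, distinct integers $l_{k,1},\dots,l_{k,n_0}$ that include all these possibilities and do not depend on $S$.

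**One scale at a time.** For $j\le n_0$, define

$$
\varphi^j_i=1_{i\in I}\,\psi_{l_{k,j}}(f_i)\quad(i\in J_k),\qquad U_j=\{k:a^{(k)}2^{l_{k,j}}\ge1/2\},\qquad A_j=S\cap\bigcup_{k\in U_j}J_k .
$$

Let $G_j$ be the image of $F_0$ under $f\mapsto\varphi^j$. At an index $i\in A_j$, this map has Lipschitz constant at most $10a_i$. So $W_{G_j}(1_{A_j})\le10T$ by (T1).

By (11), every credited $i\in I$ has $\sum_j1_{i\in A_j}(\varphi_i^j)^2=1$. Every $i\in I$ has $\sum_j(\varphi_i^j)^2\le1_{f_i>0}$. Thus (10) is at most

$$
\big(|S\setminus I|-|S^c\setminus I|\big)+\sum_{j=1}^{n_0}\Big(\sum_{i\in A_j}(\varphi^j_i)^2-\sum_{i\notin S}(\varphi^j_i)^2\Big).
$$

The first term has expectation $O(\sqrt{mL})$ by (T3). Proposition B.1 bounds each of the others. The expectation of (10) is therefore $O\big(L^{11/2}(T+T^{3/4}Q^{1/4}+\sqrt m)\big)$. For large enough $C$, this contradicts the choice of the violating pairs. ∎

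*Proof of part 2.* To each $f\in F$ and $a\in[0,\infty)^N$ with $W_F(a)\le T$, associate the partial concept that equals $1$ where $a_if_i\ge1$, equals $0$ where $f_i\le0$, and equals $\star$ elsewhere. We show that this class has VC dimension at most $4T$.

Suppose $V$ is shattered. For each $\epsilon\in\{\pm1\}^V$, choose $(f^\epsilon,a^\epsilon)$ realizing $1$ where $\epsilon_i=1$ and $0$ where $\epsilon_i=-1$. Let $\bar a=\mathbb E_\epsilon a^\epsilon$. Convexity, contraction by $x\mapsto x_+$, and Cauchy–Schwarz give

$$
T\ge W_F(\bar a1_V)\ge\mathbb E_\epsilon\sum_{i\in V}\epsilon_i\bar a_i(f_i^\epsilon)_+=\sum_{i\in V}\mathbb E[a_i^\epsilon]\,\mathbb E[(f_i^\epsilon)_+]\ge\sum_{i\in V}\Big(\mathbb E\sqrt{a_i^\epsilon(f_i^\epsilon)_+}\Big)^2\ge\frac{|V|}4 .
$$

By (T5), a fixed family of $\exp(CTL^2)$ binary vectors extends all these concepts. If $O$ is the zero set of an extension for $(f,a)$, then $\ell'(f)\le|O\setminus S|$ and $|O\cap S|\le\ell(f,a)$.

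For fixed $O$, each pair contributes $0$, $-1$, or a uniform element of $\{1,-2\}$ to $|O\setminus S|-2|O\cap S|$. Since $e^{1/3}+e^{-2/3}\le2$, this quantity exceeds $x$ with probability at most $e^{-x/3}$. A union bound over the family completes the proof. ∎

### C.2 Proof of Theorems 3.1 and 4.1

Draw an independent sample $S'\sim\mathcal D^m$ and pair it with $S$. Given the unordered pairs, the training sample is a uniform half. Let $F$ be the set of margin vectors on the $2m$ points, and let the blocks be the classes.

Apply Proposition C.1 to every power of two $T\in[1,2m]$. For either part, the total failure probability is at most $2me^{-2L}\le\delta/8$.

Changing one point changes $m\kappa_S$ by at most $1$. By McDiarmid's inequality, except with probability $\delta/8$,

$$
Q\le m\kappa_S+m\kappa_{S'}\le2m\kappa_S+C\sqrt{mL}.
$$

By Markov's inequality, with probability at least $1-\delta$ over $S$, all these statements hold with conditional probability greater than $1/2$ over $S'$. Fix such an $S$, and any $(h,\boldsymbol\rho)$.

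The number of points of $S'$ with nonpositive margin is binomial with mean at least $mR(h)$. It is therefore at least $mR(h)-1$ with probability at least $1/2$. Some $S'$ satisfies both this inequality and the statements above.

Write $\widehat{\mathfrak R}=\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)$. Both theorems are trivial if $\widehat{\mathfrak R}>1/2$. Otherwise, let $T$ be the least power of two that is at least $\max(1,2m\widehat{\mathfrak R})$, which is admissible by (T4). Let $\hat e^{\boldsymbol\rho}(h)$ be the fraction of training points whose margin is below their confidence margin. The two parts of Proposition C.1 give, respectively,

$$
R(h)\le\hat e^{\boldsymbol\rho}(h)+CL^6\big[\widehat{\mathfrak R}+\widehat{\mathfrak R}^{3/4}\kappa_S^{1/4}+m^{-1/2}\big],\qquad
R(h)\le2\hat e^{\boldsymbol\rho}(h)+CL^2\big[\widehat{\mathfrak R}+m^{-1}\big].
$$

These inequalities also hold trivially when $\widehat{\mathfrak R}>1/2$, so they hold for all $\boldsymbol\rho$.

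Finally, $\widehat R_S^{\boldsymbol\rho}(h)=\int_0^1\hat e^{x\boldsymbol\rho}(h)\,dx$, and the complexity at $x\boldsymbol\rho$ is $\widehat{\mathfrak R}/x$. Apply the inequalities at $x\boldsymbol\rho$, integrate over $x\in[1/m,1]$, and use $R(h)\le1$ on $[0,1/m]$. This costs at most one more factor $L$ and proves both theorems. ∎

## D. Proof of Theorem 3.2

**Groups of comparable probability.** Let $p_k$ be the label probabilities. Make each label with $p_k\ge1/m$ a group. Pack the other labels greedily into groups of probability in $[1/m,2/m)$, leaving out a total mass below $1/m$. There is at least one group. Since $\mathbb E\sqrt{m_k}\le\min(mp_k,\sqrt{mp_k})$, the group probabilities $p_g$ satisfy

$$
m\,\mathbb E[\kappa_S]\le1+\sqrt2\sum_g\sqrt{mp_g}\le3\sum_g\sqrt{mp_g}.
$$

By dyadic pigeonholing, there are $s\ge1$ and $d$ groups with $mp_g\in[s,2s]$ such that

$$
\kappa:=\frac{d\sqrt s}{m}\ge\frac{\mathbb E[\kappa_S]}{C\log4m}.
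$$

Keep only these groups, and note that $ds\le m$. For uniform labels with $c\le m$, take $d=c$ and $s=m/c$.

Let $t_0$ be a large universal constant. Fix $t$ with $t_0d^{1/3}\le t\le d/4$, and put

$$
\alpha=\sqrt{t/d}\le\frac12,\qquad D=t^{3/4}d^{1/4}\sqrt s\ \ge\ t_0^{3/4}\sqrt{ds}.
$$

**The hypothesis set.** Let $\mathcal X=[c]$ and $x=y$ almost surely. For a set $A$ of groups, define $h_A(x,y')=0$ for $y'\ne x$, and

$$
h_A(x,x)=\begin{cases}1/m&\text{if the group of }x\text{ is in }A,\\-1/m&\text{if the group of }x\text{ is not in }A,\\1&\text{if }x\text{ is in no group.}\end{cases}
$$

Draw $\lceil e^t\rceil$ independent sets $A_j$, each containing each group independently with probability $\alpha$. Let $\mathcal H=\{h_{A_j}\}_j$.

With $h_A$, use margin $1/m$ on the groups in $A$ and margin $1$ elsewhere. The margin loss of $h_A$ then equals its zero-one loss. If $n_g$ is the sample count of group $g$ and $\zeta_g=n_g-mp_g$, then

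$$
m\big(R(h_A)-\widehat R_S^{\boldsymbol\rho}(h_A)\big)=\sum_{g\in A}\zeta_g-\sum_g\zeta_g. \tag{12}
$$

**Some hypothesis has a large gap.** With probability at least $0.9$,

$$
\sum_g\zeta_g^2\le Cds,\qquad\Big|\sum_g\zeta_g\Big|\le C\sqrt{ds},\qquad\sum_g|\zeta_g|\ge\frac{d\sqrt s}C. \tag{13}
$$

The first two bounds follow from Markov's inequality. For the third, $p_g\le2/d\le1/2$, so the second and fourth binomial moments give $\mathbb E|\zeta_g|\ge\sqrt s/C$. The Efron–Stein inequality gives $\operatorname{Var}(\sum_g|\zeta_g|)\le8ds$. Chebyshev's inequality then applies because $d\ge4t_0$ is large.

Fix a sample satisfying (13). Tilt the law of $A$ so that group $g$ is included with probability $\alpha(1+\frac12\sqrt\alpha\,\operatorname{sign}\zeta_g)$. Under the tilted law, (12) has variance at most $Cds$ and mean

$$
\tfrac12\alpha^{3/2}\sum_g|\zeta_g|-(1-\alpha)\sum_g\zeta_g\ge D/C-C\sqrt{ds}.
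$$

For large $t_0$, it is therefore at least $D/C$ with tilted probability at least $1/2$.

Under the original law, the likelihood ratio has second moment at most $(1+\alpha^2/2)^d\le e^{t/2}$. By Cauchy–Schwarz, the same event has original probability at least $e^{-t/2}/4$. So, with probability at least $0.9$, one of the sets $A_j$ makes (12) at least $D/C$.

**The complexity is small.** We have $\mathbb E|A_j\cap A_l|=t$ for $j\ne l$, and $\mathbb E|A_j|=\sqrt{td}\le t^2$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ whenever $x$ is at least six times its mean. Apply this first to the sets, then to the sample counts, and take a union bound over $j$ and $l$. With probability at least $0.9$, every intersection $A_j\cap A_l$ with $j\neq l$ contains at most $72ts$ sample points, and every $A_j$ contains at most $72t^2s$.

Consider the margins associated with $A_j$. Points in no group contribute nothing to the complexity, because their scores do not depend on the hypothesis. Points in groups outside $A_j$ contribute at most $1$ to $m\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)$. Separating the term $l=j$ and using the sub-Gaussian maximal inequality for the others gives

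$$
m\,\widehat{\mathfrak R}_S^{\boldsymbol\rho}(\mathcal H)\le1+2\,\mathbb E_\epsilon\max_l\sum_{i:\,x_i\in A_j\cap A_l}\epsilon_i\le1+2\sqrt{72t^2s}+2\sqrt{144\,ts\log\lceil e^t\rceil}\le C_2t\sqrt s,
$$

for a universal constant $C_2\ge4$.

**Conclusion.** All the events above hold together with probability at least $0.7$ over the sets and the sample. Some fixed choice of the sets therefore works with probability at least $1/2$ over the sample.

Given $\varepsilon$, take $t=\varepsilon m/(C_2\sqrt s)$. The complexity is then at most $\varepsilon$, and $D/m=(\varepsilon/C_2)^{3/4}\kappa^{1/4}$. It remains to check the range of $t$. The assumption $\varepsilon\le\kappa$ gives $t\le d/4$. For large enough $C$, the assumption $\varepsilon^{3/4}\kappa^{1/4}\ge C/\sqrt m$ gives $D\ge t_0^{3/4}\sqrt m\ge t_0^{3/4}\sqrt{ds}$, and hence $t\ge t_0d^{1/3}$. ∎
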